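\documentclass[11pt]{article}\textwidth 6.5in\textheight 9in
\usepackage{amssymb,amsmath}\usepackage[colorlinks]{hyperref}
\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newcommand\prf{\paragraph{Proof.}}
\newcommand\qed{\hfill$\square$\medskip}
\newcommand\K{\mathbf{K}}\newcommand\I{\mathbf{I}}\newcommand\E{\mathbf{E}}
\newcommand\ch{\mathcal{H}}\newcommand\R{\mathbb{R}}\newcommand\Z{\mathbb{Z}}
\newcommand\SG{\{-1,1\}}

\begin{document}
\title{\vspace*{-3pc} The Compression Size of Balancing Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many bits are needed to describe a sign vector $b$ with $\|Ab\|_\infty\le d$?
We show that the answer is governed by a Gaussian measure. Let $A$ have $n$ columns,
$O(n)$ rows and entries in $[-1,1]$, and let $1\le t=o(n)$. Then the $e^{-t}$-quantiles of
$\|Ax\|_\infty$ for random signs $x$ and for Gaussian $x$ differ by $o(\sqrt n)$.
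For entries in $\{-1,0,1\}$, this bounds the Kolmogorov complexity of the simplest solution.
After the columns are negated at random, the bound is tight up to $o(\sqrt n)$ in the
threshold and $O(\log n)$ bits. For binary $n\times n$ matrices and $d=\lambda\sqrt n$,
with $\lambda$ above an absolute constant, the worst case complexity is
$(1\pm p^{1/6})np\log e\pm O(\log n)$, where $p=\Pr[|\mathcal N(0,1)|>2\lambda]$.
\end{abstract}

\section{Introduction}
An instance of {\sc Balancing-Vectors} is a matrix $A$ with $n$ columns and a threshold $d$.
A solution is a vector $b\in\SG^n$ with $\|Ab\|_\infty\le d$. Let $\Gamma(A,d)$ be the least
prefix-free Kolmogorov complexity $\K(b)$ of a solution.

This problem is one of Epstein's 22 examples of solution compression \cite[Section 3.8]{Eps22}.
He shows that a binary $n\times n$ matrix $M$ has a solution at $d=4\sqrt{n\ln n}$ of complexity
about $\K(n)+\I(M;\ch)$, where the last term is the information that $M$ has with the halting
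sequence. At that threshold almost every vector is a solution. By Spencer's theorem \cite{Spe85},
solutions still exist at $d=6\sqrt n$, where they can be exponentially rare. What does it cost,
in bits, to lower the threshold, and which property of the matrix sets the price?

The property is Gaussian measure. Let $g$ be a standard Gaussian vector, and let $q_A(t)$ be the
least $d$ with $\Pr[\|Ag\|_\infty\le d]\ge e^{-t}$. Theorem \ref{thr:instance} in Section
\ref{sec:instance} gives the following.\\

\noindent\textbf{Theorem.} \textit{Let $A$ be an $n\times n$ matrix with entries in $\{-1,0,1\}$
and let $1\le t=o(n)$. Some $b$ with $\K(b)\le t\log e+O(\log n)$ has
$\|Ab\|_\infty\le q_A(t)+o(\sqrt n)$. If the columns of $A$ are negated at random, then with
probability at least $1-1/n$, every $b$ with $\K(b)<t\log e-\log n$ has
$\|Ab\|_\infty\ge q_A(t)-o(\sqrt n)$.}\\

Negating columns does not change $q_A$. It only prevents a simple vector from being a solution by
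accident. For Epstein's binary matrices, Theorem \ref{thr:binary} in Section \ref{sec:binary}
finds the worst case, including its leading constant.\\

\noindent\textbf{Theorem.} \textit{Let $\lambda$ exceed an absolute constant and let
$p=\Pr[|\mathcal N(0,1)|>2\lambda]$. The maximum of $\Gamma(M,\lambda\sqrt n)$ over binary
$n\times n$ matrices $M$ is $(1\pm p^{1/6})\,np\log e\pm O(\log n)$.}\\

For example, the threshold $c\sqrt{n\ln n}$ costs $O(\log n)$ bits if $c\ge1/\sqrt2$. For fixed
$0<c<1/\sqrt2$ it costs
$$(1+o(1))\,\frac{n^{1-2c^2}\log e}{c\sqrt{2\pi\ln n}}$$
bits. The upper bounds have no halting term, and the lower bound is attained by matrices with
$\I(M;\ch)=O(\log n)$.

Both results come from Theorem \ref{thr:main}, which compares random signs with Gaussians in both
directions, for every matrix with entries in $[-1,1]$. With $O(n)$ rows, it is accurate to
$o(\sqrt n)$ for probabilities as small as $e^{-o(n)}$, and this range cannot be extended.
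It also carries the Gaussian correlation inequality over to signs, with the same order of error
in the thresholds (Section \ref{sec:joint}).

Gaussian measure has been used to prove that balancing vectors exist since Gluskin \cite{Glu89} and
Giannopoulos \cite{Gia97}. Those arguments go in one direction and lose constant factors in the
threshold. Here a constant factor in $\lambda$ would change $p$ by a power. Following the proof of
the Koml\'os conjecture \cite{GFL26}, Akbas and Sra \cite[Corollary 4.6]{AS26} showed that at least
$2^ne^{-O(n/\lambda^2)}$ solutions exist at threshold $\lambda\sqrt n$, for large $\lambda$ and in a
more general matrix setting. Ercan \cite{Erc26} obtained more than $1.229^n$ solutions in the
Koml\'os setting. For binary square matrices, we replace $O(n/\lambda^2)$ by the asymptotically
exact value, which is exponentially small in $\lambda^2$ as a fraction of $n$. Central limit theorems
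for polytopes \cite{HKM12,CCK17,CCKK26} do compare signs with Gaussians in both directions. Their
errors are additive and polynomial in $1/n$, so they do not reach the probabilities considered here.

The proof has three steps. We first replace signs by Gaussians one at a time, using Lindeberg's
method with a log-sum-exp penalty, as in \cite{Cha05,CCK17}. The usual obstacle at small
probabilities is the first derivative of the penalty. We remove it by maximizing over all translates
of the target box. Next, a counting argument turns the penalty into a hard constraint, on some
unknown translate. Last, we move that translate back to the origin. This step builds on Marton's
coupling \cite{Mar86} and on the convexity of entropy on the cube \cite{OV12,GRST14}.

\tableofcontents

\section{Tools}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. Matrices have $m$ rows and
$n\ge2$ columns unless stated otherwise. Implied constants are absolute, apart from their
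dependence on the universal machine. The halting sequence is $\ch$, and
$\I(a;\ch)=\K(a)-\K(a|\ch)$. By Kraft's inequality, fewer than $2^h$ strings have complexity
below $h$.

Throughout, $x$ is a uniform sign vector and $g$ is a standard Gaussian vector. A \textit{box} is a
set $B=\prod_{i=1}^m[-d_i,d_i]$ with all $d_i\ge0$, and $B^w=\prod_i[-d_i-w,d_i+w]$.
We use the standard tail bounds
\begin{equation}\label{eq:tail}
\Pr[|g_1|>u]\le e^{-u^2/2},\qquad
\Pr[|g_1|>u-\epsilon]\le e^{(u+1)\epsilon}\Pr[|g_1|>u]\quad(0\le\epsilon\le u).
\end{equation}

\begin{lmm}\label{lmm:gauss}
Let $\mu$ be a centered Gaussian measure on $\R^m$, and let $S,T$ be nonempty closed convex sets,
symmetric about the origin.
\begin{enumerate}
\item {\rm(Anderson \cite{And55})} $\mu(S+y)\le\mu(S)$ for all $y$.
\item {\rm(Pr\'ekopa \cite{Pre73})} $\mu((1-\theta)S+\theta T)\ge\mu(S)^{1-\theta}\mu(T)^\theta$
for $0<\theta<1$.
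\item {\rm(\v Sid\'ak \cite{Sid67} for slabs, Royen \cite{Roy14} in general)}
$\mu(S\cap T)\ge\mu(S)\mu(T)$.
\end{enumerate}
\end{lmm}

\begin{lmm}[Cram\'er, see {\cite[Chapter VIII]{Pet75}}]\label{lmm:cramer}
For $1\le u\le n^{1/6}$,
$$\Pr[|x_1+\dots+x_n|>u\sqrt n]=(1\pm O(u^3/\sqrt n))\Pr[|g_1|>u].$$
\end{lmm}

\begin{lmm}[Lovett and Meka \cite{LM15}]\label{lmm:lm}
Let $w_1,\dots,w_m\in\R^s$, $z\in[-1,1]^s$ and $c\ge0$, with $me^{-c^2/16}\le s/16$. There is a
$z'\in[-1,1]^s$ with at least half of its coordinates in $\SG$ and
$|\langle w_i,z'-z\rangle|\le c\|w_i\|_2$ for all $i$.
\end{lmm}
In \cite{LM15} these coordinates are within an arbitrary $\delta>0$ of $\pm1$. The form above
follows by compactness. The next lemma is the usual hitting set argument. It takes the place of the
Epstein--Levin theorem used in \cite{Eps22}.

\begin{lmm}\label{lmm:hit}
Let $A\in\{-1,0,1\}^{m\times n}$, let $B$ be a box, and let $0\le t\le n$. If
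$\Pr[Ax\in B]\ge e^{-t}$, then some $b\in\SG^n$ has $Ab\in B$ and $\K(b)\le t\log e+O(\log mn)$.
\end{lmm}
\prf
We may assume that each $d_i$ is in $\{0,\dots,n\}$. There are then at most
$3^{mn}(n+1)^m<e^{2mn}$ pairs $(A,B)$. Let $h=\lceil t\log e\rceil$. A list of $2mn2^h$ random sign
vectors misses all solutions of a given pair with $\Pr[Ax\in B]\ge2^{-h}$ with probability at most
$e^{-2mn}$. So some list contains a solution for every such pair. The first such list can be
computed from $(m,n,h)$, and $b$ is described by its position in it.\qed

We also need a crude lower bound on the number of solutions.

\begin{lmm}\label{lmm:crude}
There is a constant $C_0$ with the following property. If $0<r\le k$, and $A$ has $m$ rows, at most
$k$ columns and entries in $[-1,1]$, then
$$\Pr\left[\|Ax\|_\infty\le C_0\sqrt k\,\ln(3+3m/r)\right]\ge e^{-r}.$$
\end{lmm}
\prf
Let $\ell=\ln(3+3m/r)\ge1$. If $r\le4$, Hoeffding's inequality and a union bound give
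$\Pr[\|Ax\|_\infty>\sqrt{6k\ell}]\le2me^{-3\ell}\le2r/27\le1-e^{-r}$.

Suppose $r>4$ and let $h=\lfloor r\rfloor-1\ge r/2$. Split the columns into $h$ blocks, possibly
empty, each of size at most $a=2k/h$. Let $W$ be the $m\times h$ matrix whose $l$th column is the
sum of the columns in block $l$, signed by $x$. The columns of $W$ are independent. Since
$\E e^{\theta W_{il}}\le e^{a\theta^2/2}$ for all $\theta$, we have
$\E e^{W_{il}^2/4a}\le\E e^{g_1^2/4}=\sqrt2$.

For $1\le s\le h$ let $\ell_s=\ln(16(m+h)/s)$. For a row $i$ and a set $S$ of $s$ blocks,
$$\Pr\Big[\sum_{l\in S}W_{il}^2>16as\ell_s\Big]\le2^{s/2}e^{-4s\ell_s}.$$
There are $m\binom hs\le e^{2s\ell_s}$ such pairs $(i,S)$, and $\ell_s\ge\ln16$. So with probability
at least $1/2$, none of these events occurs for any $s$.

Fix such an $x$. Start from $0\in[-1,1]^h$ and repeatedly apply Lemma \ref{lmm:lm} to the rows of
$W$, restricted to the coordinates not yet in $\SG$. When $s$ coordinates remain, take
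$c=4\sqrt{\ell_s}$. This changes each row sum by at most $16\sqrt{as}\,\ell_s$. Since $s$ at least
halves in each round, we reach $z\in\SG^h$ with
$\|Wz\|_\infty=O(\sqrt{ah}\,\ell_h)=O(\sqrt k\,\ell)$.

Thus with probability at least $1/2$, one of the $2^h$ vectors obtained from $x$ by negating whole
blocks meets the required bound. Each of them is uniformly distributed, so the probability in the
lemma is at least $2^{-h-1}\ge e^{-r}$.\qed

\section{Signs and Gaussians}
\begin{thr}\label{thr:main}
There is a constant $C$ with the following property. Let $A\in[-1,1]^{m\times n}$, let $B$ be a box,
let $1\le t\le n$, and let
$$\Delta(t)=C\sqrt n\,\Big(\frac tn\Big)^{1/5}\ln^2\frac{3(m+n)}t.$$
\begin{enumerate}
\item If $\Pr[Ag\in B]\ge e^{-t}$, then $\Pr[Ax\in B^{\Delta(t)}]\ge e^{-t}$.
\item If $\Pr[Ax\in B]\ge e^{-t}$, then $\Pr[Ag\in B^{\Delta(t)}]\ge e^{-t}$.
\end{enumerate}
\end{thr}
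When $m=O(n)$ and $t=o(n)$, we have $\Delta(t)=o(\sqrt n)$. In Sections
\ref{sec:replace}--\ref{sec:proof} we fix $A$ and $t$ as in the theorem, and set
$$r=t(t/n)^{1/5},\qquad N=\frac{3(m+n)}r,\qquad L=\ln N,\qquad
\sigma=\Big(\frac{nt^2}r\Big)^{1/4}=\sqrt n\Big(\frac tn\Big)^{1/5}.$$
Note that $0<r\le t$, $N\ge3$, and $1\le L\le\frac65\ln(3(m+n)/t)$.

\subsection{Replacement}\label{sec:replace}
We write $\partial_v$ for the derivative along $v$. The following lemma assumes nothing about first
derivatives.

\begin{lmm}\label{lmm:replace}
Let $V:\R^m\to[0,\infty)$ be smooth and let $0<\beta\le1$. Suppose that
$|\partial_v^kV|\le\beta^{k/2}$ everywhere, for $k=2,3,4$ and every column $v$ of $A$. For a random
vector $X$, let $Q(X)=\sup_y\E e^{-V(y+AX)}$. Then
$$|\ln Q(x)-\ln Q(g)|\le22n\beta^2.$$
\end{lmm}
\prf
Let $f=e^{-V}$. Fix a column $v$ and a point $y$, and write $V_k=\partial_v^kV(y)$ and
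$w=|V_1|/\sqrt\beta$. Then
\begin{align*}
|\partial_v^4f(y)|&=|V_1^4-6V_1^2V_2+3V_2^2+4V_1V_3-V_4|\,f(y)\\
&\le\beta^2(w^4+6w^2+4w+4)f(y)\le24\beta^2e^wf(y).
\end{align*}
The bound on the second derivative gives, for all real $s$,
\begin{equation}\label{eq:taylor}
f(y+sv)\ge f(y)\,e^{-sV_1-\beta s^2/2}.
\end{equation}
Taking $s=\pm1/\sqrt\beta$, we conclude that
\begin{equation}\label{eq:fourth}
|\partial_v^4f(y)|\le24\sqrt e\,\beta^2\left(f(y+v/\sqrt\beta)+f(y-v/\sqrt\beta)\right).
\end{equation}

Change the coordinates of $x$ into those of $g$ one at a time. Consider step $j$. Let $v$ be the
$j$th column, let $S$ be the contribution of all other columns at this step, and let
$F(y)=\E f(y+S)$. The values of $Q$ before and after the step are
$$Q'=\sup_y\E F(y+x_jv),\qquad Q''=\sup_y\E F(y+g_jv).$$
The variables $x_j$ and $g_j$ have the same first three moments, and fourth moments $1$ and $3$.
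Expand $f$ to third order along $v$, bound the integral remainder by (\ref{eq:fourth}), and average
over $S$. Each translate of $f$ averages to at most $\|F\|_\infty$, so
$$|Q'-Q''|\le\frac{1+3}{24}\cdot48\sqrt e\,\beta^2\|F\|_\infty=8\sqrt e\,\beta^2\|F\|_\infty.$$
By (\ref{eq:taylor}) and Jensen's inequality, both $Q'$ and $Q''$ are at least
$\|F\|_\infty/\sqrt e$. Hence each is at most $1+8e\beta^2\le e^{22\beta^2}$ times the other.
There are $n$ steps.\qed

\subsection{Hard Constraints}
\begin{lmm}\label{lmm:hard}
Let $(X,Y)$ be $(x,g)$ or $(g,x)$. Let $B$ be a box with $\Pr[AX\in B]\ge e^{-u}$, where
$0\le u\le t$. There are $y\in\R^m$ and $w=O(L\sigma)$ such that
$$\Pr[AY\in B^w+y]\ge e^{-u-27r}.$$
\end{lmm}
\prf
Let $\beta=\sqrt{r/n}$ and $\gamma=\sqrt{\beta/(2t)}=1/(\sqrt2\sigma)$. Define
$$V(z)=t\ln\Big(1+\frac r{2mt}\sum_{i=1}^m
\big(e^{\gamma(z_i-d_i)}+e^{\gamma(-z_i-d_i)}\big)\Big).$$
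For a column $v$, the derivative $\partial_v^kV(z)$ is $t$ times the $k$th cumulant of a random
variable with values among $0$ and $\pm\gamma v_i$. These values lie in $[-\gamma,\gamma]$. So for
$k=2,3,4$ the derivatives are bounded in absolute value by $t\gamma^2$, $2t\gamma^3$ and
$4t\gamma^4$. As $t\ge1$, Lemma \ref{lmm:replace} applies, and its error is $22r$.

On $B$ we have $V\le r$, so $Q(X)\ge e^{-u-r}$ and $Q(Y)\ge e^{-u-23r}$. Choose $y_0$ such that
$z=y_0+AY$ satisfies $\E e^{-V(z)}\ge e^{-u-24r}$. Since $1/N\le r/(1+r)\le1-e^{-r}$,
$$e^{-26tL}\le e^{-25t}/N\le e^{-u-24r}(1-e^{-r}).$$
As $V\ge0$, it follows that
\begin{equation}\label{eq:soft}
\Pr[V(z)\le26tL]\ge e^{-u-24r}-e^{-26tL}\ge e^{-u-25r}.
\end{equation}
On this event,
$$\sum_ie^{\gamma(|z_i|-d_i)}\le\frac{2mt}rN^{26}\le rN^{28}.$$
Let $w=29L/\gamma$, and define $a\in\Z^m$ by
$a_i=\mathrm{sign}(z_i)\lfloor\max(|z_i|-d_i,0)/w\rfloor$. Then $z-wa\in B^w$. A row with
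$a_i\ne0$ contributes at least $N^{29|a_i|}\ge|a_i|N^{29}$ to the sum above. Thus
$\|a\|_1\le r/N\le r/L$. The number of integer vectors with this property is at most
$$e^r\sum_{a\in\Z^m}N^{-\|a\|_1}=e^r\Big(\frac{N+1}{N-1}\Big)^m\le e^{r+3m/N}\le e^{2r}.$$
By (\ref{eq:soft}), one fixed $a$ satisfies $\Pr[z-wa\in B^w]\ge e^{-u-27r}$. Take $y=wa-y_0$.\qed

\subsection{Centering}
For Gaussians, Anderson's inequality removes the translation in Lemma \ref{lmm:hard}. We now prove
a substitute for signs.

\begin{lmm}\label{lmm:center}
Let $B$ be a box with $\Pr[Ax\in B+y]\ge e^{-u}$, where $0\le u\le28t$. There is a
$w=O(L^{5/4}\sigma)$ such that $\Pr[Ax\in B^w]\ge e^{-u-32r}$.
\end{lmm}
\prf
Let $D=\{b\in\SG^n:Ab\in B+y\}$. We couple a uniform element $X$ of $D$ with a uniform element
$X'$ of $-D$, and then round their midpoint to a sign vector.

Generate the coordinates in order. Let $s_j$ be the mean of the $j$th coordinate of a uniform
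element of $D$ that begins with $X_1,\dots,X_{j-1}$. Define $s_j'$ in the same way from $-D$ and
$X'$. Draw $U_j$ uniformly from $[-1,1]$. Set $X_j=1$ iff $U_j\le s_j$, and $X_j'=1$ iff
$U_j\le s_j'$. Since $B$ is convex and symmetric,
\begin{equation}\label{eq:mid}
A(X+X')/2\in B.
\end{equation}
The function $\varphi(s)=\frac{1+s}2\ln(1+s)+\frac{1-s}2\ln(1-s)$ is convex, and
$\varphi(s)\ge s^2/2$. By the chain rule for entropy,
\begin{equation}\label{eq:chain}
\E\sum_j\varphi(s_j)=\E\sum_j\varphi(s_j')=\ln(2^n/|D|)\le u.
\end{equation}

Let $J=\{j:X_j\ne X_j'\}$. Given the earlier coordinates, $j$ is in $J$ with probability
$\delta_j=|s_j-s_j'|/2$. So $|J|-\sum_j\delta_j$ is a sum of martingale differences, with second
moment at most $n/4$. By Cauchy--Schwarz and (\ref{eq:chain}),
$$\E\Big(\sum_j\delta_j\Big)^2\le\frac n2\,\E\sum_j\big(s_j^2+(s_j')^2\big)\le2nu.$$
Hence $\E|J|^2\le n/2+4nu\le113nt$. Let $\eta=r/(2tL)\le1/2$ and $k=\sqrt{113nt/\eta}\ge r$. Then
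$\Pr[|J|>k]\le\eta$. Let $w=C_0\sqrt k\,L=O(L^{5/4}\sigma)$.

Define $Z$ by $Z_j=X_j$ for $j\notin J$, with independent fair signs on $J$. Let $P$ be the law of
$(X,X',Z)$. Given the earlier coordinates of all three vectors, $Z_j$ has mean
$\bar s_j=(s_j+s_j')/2$. Let
$$\Lambda=\sum_j\ln(1+\bar s_jZ_j).$$
By convexity and (\ref{eq:chain}), $\E_P\Lambda=\E\sum_j\varphi(\bar s_j)\le u$. Also,
$$P(X,X',Z)=2^{-n}e^{\Lambda}\prod_jP(X_j,X_j'\mid Z_j,\text{ earlier coordinates}).$$
For a fixed value of $Z$, the last product sums to at most 1 over $(X,X')$. Therefore
\begin{equation}\label{eq:point}
\E_P\big[e^{-\Lambda}\mathbf 1_{Z=z}\big]\le2^{-n}\qquad\text{for every }z\in\SG^n.
\end{equation}

We now modify $P$ to a law $\tilde P$. The law of $(X,X')$ is unchanged. Whenever $|J|\le k$, the
signs on $J$ are conditioned on the event $\|A_JZ_J\|_\infty\le w$, where $A_J$ consists of the
columns in $J$. By Lemma \ref{lmm:crude}, this event has conditional probability at least $e^{-r}$.
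So $\tilde P\le e^rP$ pointwise.

The event is invariant under $Z_J\mapsto-Z_J$. So given $(X,X')$, each single $Z_j$ has the same
distribution under $\tilde P$ as under $P$. Each term of $\Lambda$ depends only on $(X,X')$ and one
$Z_j$. Thus $\E_{\tilde P}\Lambda=\E_P\Lambda\le u$.

Let $\nu$ be the law of $Z$ under $\tilde P$. By (\ref{eq:point}),
$\nu(z)\,\E_{\tilde P}[e^{-\Lambda}\mid Z=z]\le e^r2^{-n}$. Jensen's inequality gives
$\ln(2^n\nu(z))\le r+\E_{\tilde P}[\Lambda\mid Z=z]$. Averaging over $\nu$, the entropy of $\nu$ in
nats is at least $n\ln2-u-r$.

Let $F=\{b\in\SG^n:Ab\in B^w\}$. We have $AZ=A(X+X')/2+A_JZ_J$, so (\ref{eq:mid}) gives
$\nu(F)\ge1-\eta$. The entropy of $\nu$ is therefore at most
$\eta\ln(e/\eta)+(1-\eta)\ln|F|+\eta n\ln2$. Since $e/\eta\le2NL\le N^2$, the first term is at most
$2\eta L\le r$. Comparing the two bounds,
$$\ln\frac{2^n}{|F|}\le\frac{u+2r}{1-\eta}\le u+2r+2\eta\cdot30t\le u+32r.$$\qed

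\subsection{Proof of Theorem \ref{thr:main}}\label{sec:proof}
Apply Lemma \ref{lmm:hard}, followed by Anderson's inequality if $Y=g$, or by Lemma
\ref{lmm:center} if $Y=x$. This gives a $w=O(L^{5/4}\sigma)$ such that, in both directions, for
every box $B$ and every $0\le u\le t$,
\begin{equation}\label{eq:lossy}
\Pr[AX\in B]\ge e^{-u}\quad\Longrightarrow\quad\Pr[AY\in B^w]\ge e^{-u-59r}.
\end{equation}
We recover the loss of $59r$ on the Gaussian side. Let $\rho=2\sqrt{nL}$. By \v Sid\'ak's inequality
and (\ref{eq:tail}),
\begin{equation}\label{eq:cube}
\Pr[\|Ag\|_\infty\le\rho]\ge(1-N^{-2})^m\ge e^{-2m/N^2}\ge e^{-t/2}.
\end{equation}
Let $\theta=118r/t=118(t/n)^{1/5}$. If $\theta\ge1$, then for large $C$ the box $B^{\Delta(t)}$ has
probability at least $e^{-t}$ under both distributions. This follows from (\ref{eq:cube}), and from
Lemma \ref{lmm:crude} with $n$ and $t$ in place of $k$ and $r$.

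Suppose $\theta<1$. Any box satisfies $B^{\theta\rho}\supseteq(1-\theta)B+\theta[-\rho,\rho]^m$. So
by Pr\'ekopa's inequality and (\ref{eq:cube}), for every $u\ge t$,
\begin{equation}\label{eq:gain}
\Pr[Ag\in B]\ge e^{-u}\quad\Longrightarrow\quad
\Pr[Ag\in B^{\theta\rho}]\ge e^{-(1-\theta)u-\theta t/2}\ge e^{-u+59r}.
\end{equation}
For part 1, apply (\ref{eq:gain}) with $u=t$, and then (\ref{eq:lossy}) with $u=t-59r$. For part 2,
apply (\ref{eq:lossy}) with $u=t$, and then (\ref{eq:gain}) with $u=t+59r$. In both cases the box
grows by $w+\theta\rho=O(L^{5/4}\sigma)$, which is at most $\Delta(t)$ for large $C$.\qed

\subsection{Limits of the Comparison}
Three examples show the role of the hypotheses in Theorem \ref{thr:main}.

The condition $t=o(n)$ is needed for an error of $o(\sqrt n)$. Let $t\le n$ be a power of 2, and let
$A$ be a $t\times t$ Hadamard matrix padded with zeros. Every sign vector has
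$\|Ab\|_\infty\ge\sqrt t$, while $\Pr[\|Ag\|_\infty\le\sqrt t/2]=\Pr[|g_1|\le1/2]^t\ge e^{-t}$. So
the error must be at least $\sqrt t/2$. We do not know its optimal order for $t=o(n)$.

The box must be centered. Let $A$ be a single row with $k=\lfloor\sqrt n\rfloor$ ones and zeros
elsewhere. For large $n$, $\Pr[Ag\in[2k,3k]]\ge e^{-3k}$. Every sign vector misses this interval by
at least $k$, while $\Delta(3k)=o(k)$.

The box cannot be replaced by an arbitrary symmetric convex set. Let $A$ be an $n\times n$ Hadamard
matrix and let $S=\{Az:\|z\|_1\le0.9n\}$. Then $\Pr[Ag\in S]\to1$. But for every sign vector $b$ and
every such $z$, we have $\|Ab-Az\|_\infty\ge\|b-z\|_2\ge0.1\sqrt n$.

\section{Examples}
We apply Theorem \ref{thr:main} to a single instance, to the worst binary instance, and to several
instances at once.

\subsection{{\sc Balancing-Vectors}}\label{sec:instance}
Recall that $q_A(t)$ is the least $d\ge0$ with $\Pr[\|Ag\|_\infty\le d]\ge e^{-t}$. For
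$s\in\SG^n$, let $A_s$ be the matrix $A$ with column $j$ multiplied by $s_j$. Then $q_{A_s}=q_A$.

\begin{thr}\label{thr:instance}
Let $A\in\{-1,0,1\}^{m\times n}$ and $1\le t\le n$.
\begin{enumerate}
\item Some $b\in\SG^n$ has $\|Ab\|_\infty\le q_A(t)+\Delta(t)$ and $\K(b)\le t\log e+O(\log mn)$.
\item For all but a $1/n$ fraction of $s\in\SG^n$, every $b\in\SG^n$ with
$\|A_sb\|_\infty<q_A(t)-\Delta(t)$ has $\K(b)\ge t\log e-\log n$.
\end{enumerate}
\end{thr}
\prf
Part 1 follows from part 1 of Theorem \ref{thr:main} and Lemma \ref{lmm:hit}. For part 2, let $d$ be
the largest integer less than $q_A(t)-\Delta(t)$. If $d<0$ there is nothing to prove. Otherwise
$\Pr[\|Ag\|_\infty\le d+\Delta(t)]<e^{-t}$, so part 2 of Theorem \ref{thr:main} gives
$\Pr[\|Ax\|_\infty\le d]<e^{-t}$. For fixed $b$ and uniform $s$, the vector $A_sb$ is distributed as
$Ax$. Fewer than $e^t/n$ vectors $b$ have $\K(b)<t\log e-\log n$. A union bound over them completes
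the proof.\qed

\subsection{{\sc Binary-Matrix}}\label{sec:binary}
We now take $M\in\{0,1\}^{n\times n}$, as in \cite{Eps22}. The lower bound below is the first moment
computation for the symmetric binary perceptron \cite{APZ19}. The upper bound says that no matrix is
much worse than a random one.

\begin{thr}\label{thr:binary}
There is a constant $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ and
$p=\Pr[|g_1|>2\lambda]$.
\begin{enumerate}
\item Every binary $n\times n$ matrix $M$ has at least $2^n\exp(-(1+p^{1/6})np-O(\log n))$ solutions
at threshold $\lambda\sqrt n$, and
$$\Gamma(M,\lambda\sqrt n)\le(1+p^{1/6})\,np\log e+O(\log n).$$
\item At least $3/4$ of these matrices satisfy
$$\Gamma(M,\lambda\sqrt n)\ge(1-p^{1/6})\,np\log e-3,$$
and some of those have $\I(M;\ch)=O(\log n)$.
\end{enumerate}
\end{thr}
\prf
First suppose that $np\ge1$ and $\lambda\ge\lambda_1$, where $\lambda_1$ is a large constant. Then
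$p$ is small, $n$ is large, and $2\lambda\le\sqrt{2\ln(1/p)}\le\sqrt{2\ln n}$.

For part 1, let $t=(1+p^{1/6})np+\ln(1/p)$ and $\delta=p^{0.19}$. We have
$p\le t/n\le p(2+\ln(1/p))$, so $1\le t\le n$ and $\Delta(t)\le\delta\sqrt n$. Let $S$ be the sign
matrix with entries $2M_{ij}-1$. Then $2(Mg)_i=(Sg)_i+\sum_jg_j$. Thus
$\|Mg\|_\infty\le(\lambda-\delta)\sqrt n$ holds whenever
$$\Big|\sum_jg_j\Big|\le2\delta\sqrt n\qquad\text{and}\qquad
\|Sg\|_\infty\le(2\lambda-4\delta)\sqrt n.$$
By \v Sid\'ak's inequality, these hold together with probability at least
$\Pr[|g_1|\le2\delta]\,(1-p')^n$, where $p'=\Pr[|g_1|>2\lambda-4\delta]$. The first factor is at
least $p$. By (\ref{eq:tail}), $p'\le p(1+O(\lambda\delta))$, so $-\ln(1-p')\le(1+p^{1/6})p$. The
probability is therefore at least $e^{-t}$. By Theorem \ref{thr:main},
$$\Pr[\|Mx\|_\infty\le\lambda\sqrt n]\ge e^{-t}.$$
Since $\ln(1/p)\le\ln n$, this is the claimed count. Lemma \ref{lmm:hit} gives the bound on $\Gamma$.

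For part 2, fix $b$ and let $M$ be uniformly random. Each $(Sb)_i$ is a sum of $n$ fair signs. The
condition $|(Mb)_i|\le\lambda\sqrt n$ places this sum in a fixed interval of length
$4\lambda\sqrt n$. The binomial distribution is symmetric and unimodal, so the condition fails with
probability at least
$$\Pr[|x_1+\dots+x_n|>2\lambda\sqrt n+2]\ge p\,(1-O(\lambda^3/\sqrt n))\ge(1-p^{1/6})p.$$
Here we used Lemma \ref{lmm:cramer}, (\ref{eq:tail}), and $1/\sqrt n\le\sqrt p$. The rows are
independent, so $b$ is a solution with probability at most $e^{-(1-p^{1/6})np}$. By a union bound,
at most $1/4$ of all matrices have a solution of complexity below $(1-p^{1/6})np\log e-2$.

Now suppose that $np<1$. The lower bound in part 2 is then trivial. Let
$p_1=\Pr[|g_1|>2\lambda_1]$ and $\lambda_0=\max(\lambda_1,p_1^{-1/2})$. If $np_1\ge1$, part 1
follows by lowering $\lambda$ until $np=1$. If $np_1<1$, then $\lambda\sqrt n\ge n$ and every sign
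vector is a solution.

Finally, at least half of all matrices have $\K(M|\ch)\ge n^2-1$, and all have
$\K(M)\le n^2+O(\log n)$. So at least $1/4$ of all matrices satisfy both claims of part 2.\qed

\subsection{{\sc Joint-Balancing}}\label{sec:joint}
In {\sc Joint-Balancing}, one vector must solve several instances. This can be impossible even when
each instance has many solutions. For example, $|b_1+b_2|\le1$ and $|b_1-b_2|\le1$ each hold for
half of all vectors, but never together. After the thresholds are enlarged by $O(\Delta)$, the
costs of the instances at most add. The proof uses both directions of Theorem \ref{thr:main}.

\begin{thr}
Let $A_1,\dots,A_\ell$ have $n$ columns each, $m$ rows in total, and entries in $[-1,1]$. Suppose
that $\Pr[\|A_ix\|_\infty\le d_i]\ge e^{-t_i}$, where each $t_i\ge1$ and $t=\sum_it_i\le n$. Then
$$\Pr\big[\|A_ix\|_\infty\le d_i+O(\Delta(t))\text{ for all }i\big]\ge e^{-t}.$$
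If the entries are in $\{-1,0,1\}$, some such vector has complexity at most $t\log e+O(\log mn)$.
\end{thr}
\prf
With $a=t/t_i\ge1$, we have $\Delta(t_i)/\Delta(t)\le a^{-1/5}(1+\ln a)^2=O(1)$. So by part 2 of
Theorem \ref{thr:main}, $\Pr[\|A_ig\|_\infty\le d_i+O(\Delta(t))]\ge e^{-t_i}$ for each $i$. By
Royen's inequality, these events hold together with probability at least $e^{-t}$. Stack the
matrices, and apply part 1 of Theorem \ref{thr:main} and then Lemma \ref{lmm:hit}.\qed

\begin{thebibliography}{CCKK26}\small
\bibitem[AS26]{AS26} E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory.
arXiv:2609.20785, 2026.
\bibitem[And55]{And55} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric
convex set and some probability inequalities. \textit{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem[APZ19]{APZ19} B. Aubin, W. Perkins, and L. Zdeborov\'a. Storage capacity in symmetric binary
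perceptrons. \textit{J. Phys. A} 52, 2019.
\bibitem[Cha05]{Cha05} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem[CCK17]{CCK17} V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and
bootstrap in high dimensions. \textit{Ann. Probab.} 45, 2017.
\bibitem[CCKK26]{CCKK26} V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp
high-dimensional Gaussian approximations over rectangles without covariance restrictions.
arXiv:2611.21474, 2026.
\bibitem[Eps22]{Eps22} S. Epstein. 22 examples of solution compression via derandomization.
arXiv:2208.11562, 2022.
\bibitem[Erc26]{Erc26} E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.
\bibitem[Gia97]{Gia97} A. Giannopoulos. On some vector balancing problems. \textit{Studia Math.} 122,
1997.
\bibitem[Glu89]{Glu89} E. Gluskin. Extremal properties of orthogonal parallelepipeds and their
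applications to the geometry of Banach spaces. \textit{Math. USSR Sb.} 64, 1989.
\bibitem[GRST14]{GRST14} N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Displacement convexity of
entropy and related inequalities on graphs. \textit{Probab. Theory Related Fields} 160, 2014.
\bibitem[GFL26]{GFL26} S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total
variation. arXiv:2609.11189, 2026.
\bibitem[HKM12]{HKM12} P. Harsha, A. Klivans, and R. Meka. An invariance principle for polytopes.
\textit{J. ACM} 59, 2012.
\bibitem[LM15]{LM15} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the
edges. \textit{SIAM J. Comput.} 44, 2015.
\bibitem[Mar86]{Mar86} K. Marton. A simple proof of the blowing-up lemma. \textit{IEEE Trans. Inform.
Theory} 32, 1986.
\bibitem[OV12]{OV12} Y. Ollivier and C. Villani. A curved Brunn--Minkowski inequality on the discrete
hypercube. \textit{SIAM J. Discrete Math.} 26, 2012.
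\bibitem[Pet75]{Pet75} V. Petrov. \textit{Sums of Independent Random Variables}. Springer, 1975.
\bibitem[Pr\'e73]{Pre73} A. Pr\'ekopa. On logarithmic concave measures and functions. \textit{Acta Sci.
Math. (Szeged)} 34, 1973.
\bibitem[Roy14]{Roy14} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some
multivariate gamma distributions. \textit{Far East J. Theor. Stat.} 48, 2014.
\bibitem[Sid67]{Sid67} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate
normal distributions. \textit{J. Amer. Statist. Assoc.} 62, 1967.
\bibitem[Spe85]{Spe85} J. Spencer. Six standard deviations suffice. \textit{Trans. Amer. Math. Soc.}
289, 1985.
\end{thebibliography}
\end{document}
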